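# Optimal Error Bars for Gaussian Models Using Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Hessian-vector products are needed to compute the marginal variances of a Gaussian model. In dimension $d$ and at condition number $\kappa$, estimating $n\le d$ of them to relative error $\varepsilon$ takes

$$\Theta\Big(\min\Big\{d,\ \sqrt\kappa\; n\log\Big(1+\frac{\log 2n}{n\varepsilon^2}\Big)\Big\}\Big)$$

products. The upper bound comes from multilevel averaging of signed diagonal probes, similar to those that the OASIS optimizer uses for the Hessian diagonal. The lower bound holds for every adaptive randomized algorithm, in every dimension. We also prove that $r$ linear systems with a common matrix cost $\Theta(\min\{d,r\sqrt\kappa\log(1/\varepsilon)\})$ products. In contrast, $r$ independent samples cost $\Theta(\min\{d,\sqrt\kappa(r\log d+\log(1/\varepsilon))\})$ products when $r^2\kappa\le d^{1-\gamma}$ for a fixed $\gamma>0$.

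## 1 Introduction

This paper studies the cost of computing variances of the form

$$\sigma_i^2:=x_i^TA^{-1}x_i,\qquad i=1,\dots,n,\tag{1}$$

where the vectors $x_i\in\mathbb R^d$ are given, $I\preceq A\preceq\kappa I$, and $A$ is available only through products $v\mapsto Av$. When the $x_i$ are coordinate vectors, these are marginal variances of $\mathcal N(0,A^{-1})$. They are the error bars of a Laplace approximation, in which $A$ is the Hessian of the regularized loss. They also determine predictive and leave-one-out variances of Gaussian processes, and leverage scores in regression.

Two approaches are standard. The first solves one linear system for each $x_i$. The second draws about $\varepsilon^{-2}\log 2n$ approximate samples from $\mathcal N(0,A^{-1})$ and averages their squared projections. A solve or a sample takes $O(\sqrt\kappa\log(1/\varepsilon))$ products. Both approaches therefore multiply three costs: (i) the number of solves or samples, (ii) the conditioning, and (iii) the precision of each solve or sample.

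All of these computations involve the same matrix, so one might hope to share the work. Block methods do so when the spectrum is favorable [6]. To our knowledge, the known lower bounds did not exclude a method in which the costs (i) and (ii) merely add. We show that they must multiply, and we determine how much of (iii) can be avoided.

Our contributions are as follows.

- ***Optimal Estimator.*** We give **S**igned **A**veraging for **V**ariance **E**stimation (`SAVE`). When $n\ge\varepsilon^{-2}\log 2n$, it removes the factor $\log(1/\varepsilon)$ from the usual cost.
- ***Matching Lower Bound.*** No algorithm improves by more than a constant factor on the better of `SAVE` and reading all of $A$. In particular, the full diagonal of $A^{-1}$ costs $\Theta(\min\{d,\sqrt\kappa\,\varepsilon^{-2}\log 2d\})$ products.
- ***Many Linear Systems.*** In the worst case, $r$ solves cost $r$ times as much as one, until the total reaches $d$.
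- ***Many Samples.*** In high dimension, the cost $\sqrt\kappa\log d$ is paid for every sample, whereas the cost $\sqrt\kappa\log(1/\varepsilon)$ is paid once.

**Notation.** We write $\|x\|_A^2=x^TAx$, and $\odot$ is the entrywise product. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,

$$N:=\varepsilon^{-2}\log 2n,\qquad \Phi:=n\log(1+N/n).$$

## 2 Related Work

Most randomized estimators of (1) average samples of the generic form

$$\big(x_i^Tf(A)z\big)\big(x_i^Tg(A)z\big),\qquad \mathbb E\,zz^T=I,\qquad f(\lambda)g(\lambda)\approx1/\lambda .\tag{2}$$

The choice $f=1$ is Hutchinson's diagonal estimator, due to Bekas, Kokiopoulou and Saad [3] and analyzed in [2, 11]. Its relative variance can be of order $\kappa$. The choice $f=g$ has constant relative variance and underlies sampling-based estimators [17, 19, 20]. Its bias is the error of the approximation $f^2\approx1/\lambda$, so every sample must be computed accurately.

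**Signed Averaging.** A related choice appears in optimization. AdaHessian [24] squares the probes $z\odot\nabla^2F(w)z$ before averaging, and more probes do not remove the resulting bias. OASIS, by Jahani et al. [15], averages the signed probes and only then takes absolute values and truncates. We also average signed probes, to correct the bias of a crude sampling estimator. Our allocation of probes among corrections is that of multilevel Monte Carlo [12], which Hallman and Troester [14] used for traces.

**Lower Bounds.** Dharangutte and Musco [11] asked for matrix-vector lower bounds for diagonal estimation. Amsel et al. [1] obtained a tight one in Frobenius norm, for an oracle that applies the matrix whose diagonal is wanted. In (1) the oracle applies its inverse.

Braverman et al. [4] showed that adaptive queries to a Wishart matrix leave a Wishart Schur complement, and we rely on this fact. Chewi et al. [7] used it to prove an $\Omega(\min\{d,\sqrt\kappa\})$ bound for $\operatorname{tr}A^{-1}$ and for one sample. Dereziński, Epperly and Meyer [10] treat a single linear system; see also [5]. Deift and Trogdon [9] analyze the conjugate gradient residual on Wishart matrices. Our new ingredient is a bound on the *volume* spanned by many residuals under arbitrary queries.

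For one sample at total variation error $\varepsilon\le1/16$, Zhou and Suzuki [25] prove the lower bound

$$\Omega\big(\min\{d,\ \sqrt\kappa\log(1+d/(\sqrt\kappa\,\varepsilon))\}\big)\qquad\text{for all }d\ge1,\ \kappa\ge4.\tag{3}$$

Both [7] and [25] also use a prescribed spectrum with a hidden eigenbasis. We adopt that construction and add a determinant argument to handle many samples.

## 3 `SAVE`

We first split the variance into levels, and then describe how the levels are estimated.

### 3.1 Deterministic Levels

Let $J$ be the least odd integer with $J\ge2\sqrt\kappa$, let $T_J$ be the Chebyshev polynomial, and define

$$q(\lambda)=\frac{T_J\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)}{T_J\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad p(\lambda)=\frac{1-q(\lambda)}{\lambda}.$$

Since $q(0)=1$, $p$ is a polynomial. The denominator of $q$ is at least $\frac12e^{2J/\sqrt\kappa}$, so $|q|\le1/4$ on $[1,\kappa]$. For every $L$,

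$$\frac1\lambda=\sum_{l=0}^{L-1}p(\lambda)q(\lambda)^l+\frac{q(\lambda)^L}{\lambda}.\tag{4}$$

We call $x_i^Tp(A)q(A)^lx_i$ the $l$-th level of $\sigma_i^2$. The sum of the first $l_0$ levels can be computed exactly for all $i$ with $nl_0J$ products.

### 3.2 Stochastic Levels

Because $J$ is odd, $q>1$ on $(-\infty,0)$ and $q<1$ on $(0,\infty)$. Hence $p\ge0$ on $\mathbb R$, and $p=s_1^2+s_2^2$ for real polynomials of degree less than $J/2$. For independent standard Gaussian $z,z'$, the probe $y=s_1(A)z+s_2(A)z'$ has law $\mathcal N(0,p(A))$ and costs at most $J$ products.

The signed product $(x_i^Ty)(x_i^Tq(A)^ly)$ is unbiased for level $l$. For marginal variances it is an entry of $y\odot q(A)^ly$.

> **Algorithm 1: `SAVE`**
>
> **Input:** $x_1,\dots,x_n$, $\varepsilon$, $\kappa$.
>
> 1. Set $L=\lceil\log_4(2/\varepsilon)\rceil$ and $l_0=\min\{L,\lfloor\log_2(1+N/n)\rfloor\}$.
> 2. Compute $S_i=\sum_{l<l_0}x_i^Tp(A)q(A)^lx_i$ for each $i$.
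> 3. For $l=l_0,\dots,L-1$, draw $N_l=\lceil C_1N2^{-l}\rceil$ fresh probes $y$. Add to each $S_i$ the average of $(x_i^Ty)(x_i^Tq(A)^ly)$.
> 4. Return $\hat\sigma_i^2=\max\{|S_i|,\|x_i\|^2/\kappa\}$.

Here $C_1$ is a large absolute constant. A probe at level $l$ costs $(l+1)J$ products, but its size is of order $4^{-l}\sigma_i^2$. Few of the expensive probes are therefore needed.

## 4 Theoretical Analysis

We give results for (i) variances, (ii) linear systems, and (iii) samples. All proofs are in Appendix A.

**Assumption 4.1** (Oracle). The matrix $A$ is symmetric with $I\preceq A\preceq\kappa I$, and $\kappa$ is known. Algorithms may be randomized and adaptive, and use exact arithmetic. The cost of an algorithm is its worst-case number of products with $A$. Its guarantee must hold for every such $A$.

**Assumption 4.2** (Range). We have $\kappa\ge320^2$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/16$ is a sufficiently small absolute constant.

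Each problem can be solved with $d$ products by reading $A$. The following lemma limits what a single product can do for many right-hand sides together.

**Lemma 4.3** (Volume of the residuals). *Let $W=GG^T$, where $G$ is a $D\times(D+k)$ Gaussian matrix, $D\ge16$ and $k\ge1$. Let $R_0$ be a fixed matrix with $\nu\le D/4$ orthonormal columns. Let the columns of $V$ be $m\le D/4$ orthonormal queries to $W$, chosen adaptively using randomness independent of $W$. Then $R=(I-WV(V^TWV)^{-1}V^T)R_0$ satisfies*

$$\mathbb E\,\det(R^TR)^{-1}\le\exp\big(4m(k+\nu+4)/D\big),\qquad \mathbb E\operatorname{tr}R^TR\le\nu .$$

### 4.1 Variances

An algorithm *succeeds* if $|\hat\sigma_i^2-\sigma_i^2|\le\varepsilon\sigma_i^2$ for all $i\le n$.

**Theorem 4.4.** *Suppose that Assumptions 4.1 and 4.2 hold. For any $x_1,\dots,x_n$, `SAVE` succeeds with probability at least $2/3$ and uses at most $C\sqrt\kappa\,\Phi$ products.*

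**Theorem 4.5.** *Suppose that Assumptions 4.1 and 4.2 hold, $n\le d$, and $x_i=e_i$. Every algorithm that succeeds with probability at least $2/3$ uses at least $c\min\{d,\sqrt\kappa\,\Phi\}$ products.*

**Remark 4.6.** If $n\ge N$, then $\Phi=\Theta(N)$, and the precision factor disappears. If $n\le1/\varepsilon$, then $\Phi=\Theta(n\log(1/\varepsilon))$, and separate solves are optimal until their cost reaches $d$.

### 4.2 Linear Systems and Samples

**Linear Systems.** Given $b_1,\dots,b_r$, the task is to return vectors with $\|\hat x_j-A^{-1}b_j\|_A\le\varepsilon\|A^{-1}b_j\|_A$ for all $j$, with probability at least $2/3$.

**Theorem 4.7.** *Suppose that Assumptions 4.1 and 4.2 hold and $r\le d$. The optimal number of products for this task is $\Theta(\min\{d,r\sqrt\kappa\log(1/\varepsilon)\})$.*

**Samples.** The task is to return $r$ vectors whose joint law is within total variation distance $\varepsilon$ of $\mathcal N(0,A^{-1})^{\otimes r}$.

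**Theorem 4.8.** *Suppose that Assumptions 4.1 and 4.2 hold. The optimal number $m^*$ of products for this task satisfies*

$$c\min\Big\{d,\sqrt\kappa\Big(r\log\Big(2+\frac d{r^2\kappa}\Big)+\log\frac1\varepsilon\Big)\Big\}\le m^*\le C\min\Big\{d,\sqrt\kappa\Big(r\log2d+\log\frac1\varepsilon\Big)\Big\}.$$

**Remark 4.9.** For fixed $\gamma>0$, these bounds match up to a constant when $r^2\kappa\le d^{1-\gamma}$. Outside that range we leave a gap of at most $O(\log 2d)$. The term $\log(1/\varepsilon)$ in the lower bound comes from (3). Theorems 4.4, 4.5 and 4.7 do not use (3).

## 5 Final Remarks

We have determined the query complexity of Gaussian marginal variances and of many linear systems, up to absolute constants. For variances, a crude sampler followed by signed corrections is optimal. The results concern worst-case matrices in exact arithmetic, and we report no experiments.

Questions that remain include: (1) closing the gap in Remark 4.9; (2) finding the optimal cost for a prescribed spectrum; and (3) treating mini-batch Hessian-vector products.

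## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379.

[2] R. Baston, Y. Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684.

[3] C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.*, 2007.

[4] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[5] C. Chen, E. Epperly, M. Mahoney, R. Meyer, J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.

[6] T. Chen, C. Huber, E. Lin, H. Zaid. Preconditioning without a preconditioner. arXiv:2501.18717.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

[8] P. de Forcrand. Monte Carlo quasi-heat bath by approximate inversion. *Phys. Rev. E*, 1999.

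[9] P. Deift, T. Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. *Quart. Appl. Math.*, 2021.

[10] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[11] P. Dharangutte, C. Musco. A tight analysis of Hutchinson's diagonal estimator. arXiv:2208.03268.

[12] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[13] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[14] E. Hallman, D. Troester. A multilevel approach to stochastic trace estimation. *Linear Algebra Appl.*, 2022.

[15] M. Jahani, S. Rusakov, Z. Shi, P. Richtárik, M. Mahoney, M. Takáč. Doubly adaptive scaled algorithm for machine learning using second-order information. arXiv:2109.05198.

[16] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[17] A. Mathur, S. Moka, Z. Botev. Variance reduction for matrix computations with applications to Gaussian processes. arXiv:2106.14565.

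[18] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[19] G. Papandreou, A. Yuille. Gaussian sampling by local perturbations. *NeurIPS*, 2010.

[20] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[21] S. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.

[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[23] F. Wei. Upper bound for intermediate singular values of random matrices. *J. Math. Anal. Appl.*, 2017.

[24] Z. Yao, A. Gholami, S. Shen, M. Mustafa, K. Keutzer, M. Mahoney. AdaHessian. *AAAI*, 2021.

[25] H. Zhou, T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492.

## A Theoretical Results and Proofs

### A.1 Standard Facts

**(F1)** [22] The singular values of an $a\times b$ Gaussian matrix, $a\ge b$, all lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.

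**(F2)** [13, Proposition 10.4] For a $D\times(D+k)$ Gaussian matrix $G$ with $k\ge4$, and $t\ge1$, we have $\mathbb P\big(\|G^\dagger\|\ge te\sqrt{D+k}/(k+1)\big)\le t^{-(k+1)}$.

**(F3)** [21, 23] For $1\le l\le a$, the $l$-th smallest singular value of an $a\times a$ Gaussian matrix is at most $Cl/\sqrt a$ with probability at least $0.99$.

**(F4)** (Hypercontractivity [16].) A polynomial $Z$ of degree at most two in Gaussian variables satisfies $\mathbb EZ^4\le81(\mathbb EZ^2)^2$.

**(F5)** (Bernstein's inequality [22].) Let $\zeta_j$ be independent. Suppose that $\zeta_j$ is a product of two centered Gaussian variables whose standard deviations multiply to at most $\beta_j$. Then

$$\mathbb P\Big(\Big|\sum_j(\zeta_j-\mathbb E\zeta_j)\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_j\beta_j^2},\frac t{\max_j\beta_j}\Big\}\Big).$$

**(F6)** (Bartlett's decomposition [18].) Fix $k$, and let $\mathcal W(s)$ be the law of $GG^T$ for an $s\times(s+k)$ Gaussian matrix. Let $W\sim\mathcal W(s)$ and let $v$ be a fixed unit vector. In coordinates $(v,v^\perp)$,

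$$W=\begin{pmatrix}a&\sqrt a\,g^T\\ \sqrt a\,g&gg^T+W'\end{pmatrix},$$

where $a\sim\chi^2_{s+k}$, $g\sim\mathcal N(0,I_{s-1})$ and $W'\sim\mathcal W(s-1)$ are independent. For $y\perp v$ and $t\in\mathbb R$, block inversion gives

$$(tv+y)^TW^{-1}(tv+y)=\frac{t^2}a+\Big(y-\frac{tg}{\sqrt a}\Big)^TW'^{-1}\Big(y-\frac{tg}{\sqrt a}\Big).\tag{5}$$

Iterating with $t=0$ shows that the compression of $W^{-1}$ to a fixed $i$-dimensional subspace is the inverse of a $\mathcal W(i)$ matrix. In particular, $y^TW^{-1}y$ has the law of $\|y\|^2/\chi^2_{k+1}$ for every fixed $y$.

### A.2 Proof of Lemma 4.3

Let $V_t$ contain the first $t$ queries, and put

$$K_t=V_t(V_t^TWV_t)^{-1}V_t^T,\qquad W_t=W-WK_tW,\qquad R_t=(I-WK_t)R_0 .$$

The matrix $W_t$ is a Schur complement, which we regard as an operator on $V_t^\perp$. The columns of $R_t$ lie in $V_t^\perp$. The first $t$ responses determine $K_t$, $R_t$ and $W-W_t$, and block inversion gives

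$$R_0^TW^{-1}R_0=R_0^TK_tR_0+R_t^TW_t^{-1}R_t.\tag{6}$$

As in [4], $W_t\sim\mathcal W(D-t)$ conditionally on the first $t$ responses. Indeed, the response to the next query $v$ is equivalent to $W_tv$. By (F6), it reveals $(a,g)$ and leaves $W_{t+1}=W'$ independent of them. The same elimination step gives

$$R_{t+1}=(I-vv^T)R_t-a^{-1/2}g\,v^TR_t.\tag{7}$$

Condition on the past and write $s=D-t$.

**Trace.** The vector $g/\sqrt a$ has mean zero, and its mean squared norm is $(s-1)/(s+k-2)\le1$. By (7), the expected squared norm of a column does not increase. This proves the second claim.

**Determinant.** Suppose inductively that $R_t$ has full column rank. Choose an orthonormal basis of its range whose first $\nu-1$ vectors are orthogonal to $v$. Write the last vector as $\alpha v+w$, where $w\perp v$ and $\|w\|^2=1-\alpha^2$.

The map in (7) fixes the first $\nu-1$ vectors and sends the last to $w-\alpha g/\sqrt a$. Therefore

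$$\Delta:=\frac{\det R_{t+1}^TR_{t+1}}{\det R_t^TR_t}=\|w-\alpha g'/\sqrt a\|^2 ,$$

where $g'$ is the component of $g$ orthogonal to the first $\nu-1$ vectors. It is a standard Gaussian vector in a space of dimension $h=s-\nu\ge D/2$ that contains $w$. In particular, $\Delta>0$ almost surely.

We claim that a noncentral chi-square variable with noncentrality $\mu$ satisfies

$$\mathbb E\,[1/\chi_h^2(\mu)]\le1/(\mu+h-4).\tag{8}$$

By its Poisson mixture representation, the left side is $\frac12\mathbb E(P+\beta)^{-1}$, where $P\sim\operatorname{Poisson}(\mu/2)$ and $\beta=h/2-1>1$. Then (8) follows from

$$\frac\mu2\,\mathbb E\frac1{P+\beta}=\mathbb E\frac P{P+\beta-1}\le1-(\beta-1)\,\mathbb E\frac1{P+\beta}.$$

Using (8) and the convexity of $x\mapsto1/x$, we obtain

$$\mathbb E[\Delta^{-1}\mid a]\le\frac1{1-\alpha^2+\alpha^2(h-4)/a}\le1-\alpha^2+\frac{\alpha^2a}{h-4}.$$

This also holds for $\alpha=0$, when $\Delta=1$. Since $\mathbb Ea=s+k$ and $h-4\ge D/4$,

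$$\mathbb E\Delta^{-1}\le\frac{s+k}{s-\nu-4}\le1+\frac{4(k+\nu+4)}D.$$

Iterating this conditional bound over the $m$ steps proves the lemma. ∎

### A.3 Proof of Theorem 4.4

By (4), $|\mathbb ES_i-\sigma_i^2|\le4^{-L}\sigma_i^2\le\varepsilon\sigma_i^2/2$.

On $[1,\kappa]$ we have $p(\lambda)\le5/(4\lambda)$. Each term added at level $l$, including its weight $1/N_l$, therefore satisfies (F5) with $\beta=\frac544^{-l}\sigma_i^2/N_l$. Over all terms,

$$\sum\beta^2\le\frac{2\sigma_i^4}{C_1N},\qquad\max\beta\le\frac{2\sigma_i^2}{C_1N}.$$

Thus $|S_i-\mathbb ES_i|>\varepsilon\sigma_i^2/2$ with probability at most $2(2n)^{-cC_1}$. This is at most $1/(3n)$ for large $C_1$, and we take a union bound over $i$. Step 4 cannot increase the error, because $\sigma_i^2\ge\|x_i\|^2/\kappa$.

Step 2 uses $nl_0J\le CJ\Phi$ products. If $l_0=L$, there is no further cost. Otherwise, $2^L\le CN$ gives $N_l\le CN2^{-l}$, so Step 3 uses at most

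$$\sum_{l=l_0}^{L-1}N_l(l+1)J\le CJ(l_0+1)N2^{-l_0}$$

products. If $N<n$, then $l_0=0$ and $N\le\Phi/\log2$. If $N\ge n$, then $l_0\ge1$ and $N2^{-l_0}\le2n$. In both cases the cost is at most $CJ\Phi$. ∎

### A.4 Lemmas Regarding the Hard Instance

For an integer $4\le k\le d/8$, set

$$D=\min\{d,\lfloor k\sqrt\kappa/40\rfloor\},\qquad\tau=2e^4D/k^2 .\tag{9}$$

Assumption 4.2 gives $D\ge8k$.

**Lemma A.1.** *Let $W\sim\mathcal W(D)$. Then $I\preceq\tau W\preceq\kappa I$ except with probability $3e^{-k}$. For each $j$, $(W^{-1})_{jj}\le2/k$ except with probability $e^{-k/16}$.*

*Proof.* By (F2) with $t=e$, $\lambda_{\min}(W)\ge1/\tau$ except with probability $e^{-k}$. By (F1) with $t=\sqrt D$, $\lambda_{\max}(W)\le12D$ except with probability $2e^{-D/2}\le2e^{-k}$. Moreover, $12D\tau\le24e^4\kappa/1600\le\kappa$. The last claim follows from (F6) and the tail bound $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$. ∎

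**Lemma A.2.** *Let $Q(g)=g^TBg+u^Tg+u_0$, where $g$ is standard Gaussian and the symmetric matrix $B$ has at least $k$ eigenvalues that are at least $b>0$. For every integer $1\le h\le k$,*

$$\mathbb P\big(|Q(g)|\ge b\sqrt{kh}/2\big)\ge e^{-8h}.$$

*Proof.* Diagonalize $B$, and let $g'$ be an independent copy of $g$. Then $Q(g)-Q(g')$ is a sum of independent symmetric variables, one for each coordinate. At least $k$ of them have variance at least $4b^2$.

Form $h$ disjoint groups of $\lfloor k/h\rfloor$ such variables. Each group sum $Z$ has $\mathbb EZ^2\ge2b^2k/h$. By (F4) and the Paley–Zygmund inequality, $\mathbb P(Z^2\ge b^2k/h)\ge1/324$. By symmetry, $\mathbb P(Z\ge b\sqrt{k/h})\ge1/648$.

The ungrouped variables have a nonnegative sum with probability at least $1/2$. Using independence, and then symmetry again, we get

$$\mathbb P\big(|Q(g)-Q(g')|\ge b\sqrt{kh}\big)\ge648^{-h}.$$

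The probability in the lemma is at least half of this, and $648^{-h}/2\ge e^{-8h}$. ∎

### A.5 Proof of Theorem 4.5

At least one product is always necessary, so we may assume that $d$ exceeds any fixed constant. Taking coordinatewise medians over a constant number of runs, we may also assume that the failure probability is at most $10^{-6}$.

**Step 1: the instance.** Let $k=\lfloor\min\{c_2\Phi,d/8\}\rfloor$. The absolute constant $c_2$ is fixed in Step 4 and does not depend on $\varepsilon_0$.

Since $\log2n\le n$, concavity gives $\Phi\ge\log(2n)\log(1+\varepsilon^{-2})$. Also $n\le d$. For small $\varepsilon_0$ and large $d$, we therefore have $k\ge C\log2n$ with $C$ as large as we wish.

Define $D,\tau$ by (9), and put

$$\nu=\min\{n,\lfloor D/4\rfloor\},\qquad B=\max\{1,\lfloor n/D\rfloor\}.$$

Note that $BD\le d$. Let $A$ be block diagonal, with $B$ independent blocks distributed as $\tau W$, $W\sim\mathcal W(D)$, and the identity on the remaining coordinates.

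Call the first $\nu$ coordinates of each block *targets*. Their number $T=B\nu$ satisfies $n/16\le T\le n$. We order the coordinates so that all targets are among the first $n$. By Lemma A.1, except with probability $10^{-6}$, the matrix $A$ satisfies Assumption 4.1 and every target has $(W^{-1})_{jj}\le2/k$. Call this event *regularity*. We multiply the estimates by $\tau$, so that they estimate the numbers $(W^{-1})_{jj}$.

Since $D\ge c\min\{d,\sqrt\kappa\,\Phi\}$, it suffices to rule out an algorithm with $m\le D/4$ products.

**Step 2: what the queries reveal.** A product with $A$ amounts to one product with each block. Within a block, we orthonormalize the queries and replace a linearly dependent query by a new direction. This loses no information.

Let $\mathcal F$ consist of the random seed and all responses. The estimates are determined by $\mathcal F$. By the induction in Section A.2, given $\mathcal F$ the Schur complements $W_m$ of the blocks are independent with law $\mathcal W(D-m)$.

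Fix a block. Apply Lemma 4.3 with $R_0$ equal to its target coordinate vectors, treating the other blocks as independent randomness. Let $\varrho_j$ be the distance of the $j$-th column of $R$ from the span of the earlier columns. Then $\prod_j\varrho_j^2=\det R^TR$ and $\sum_j\varrho_j^2\le\operatorname{tr}R^TR$. Jensen's inequality and $\nu\ge\min\{n,k\}$ give

$$\frac1\nu\sum_{j=1}^\nu\mathbb E\big[\varrho_j^2-\log\varrho_j^2\big]\le\frac{k+2\nu+4}\nu\le\theta:=7+\frac kn .$$

Each bracket is positive. By Markov's inequality, the average over $j$ of $\mathbb P(\varrho_j^2<e^{-100\theta})$ is at most $0.01$.

**Step 3: fresh randomness for each target.** Choose $\mathcal F$-measurable orthonormal vectors $f_1,\dots,f_{k+\nu}$ in $V^\perp$. The first $k$ are orthogonal to the range of $R$, and the others are the Gram–Schmidt vectors of its columns. There is room for them because $k+\nu\le D-m$.

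Let $\Sigma_i$ be the compression of $W_m^{-1}$ to the span of $f_1,\dots,f_i$. Given $\mathcal F$, we have $\Sigma_i^{-1}\sim\mathcal W(i)$.

For target $j$, put $i=k+j-1$. Write its column of $R$ as $\varrho_jf_{i+1}+y_j$, with $y_j$ in the span of $f_1,\dots,f_i$. Apply (F6) to $\Sigma_{i+1}^{-1}$ with $v=f_{i+1}$. By (5) and (6),

$$(W^{-1})_{jj}=(K_m)_{jj}+\frac{\varrho_j^2}{a_j}+\Big(y_j-\frac{\varrho_jg_j}{\sqrt{a_j}}\Big)^T\Sigma_i\Big(y_j-\frac{\varrho_jg_j}{\sqrt{a_j}}\Big).\tag{10}$$

Given $\mathcal F$, the variables $a_j\sim\chi^2_{i+k+1}$, $g_j\sim\mathcal N(0,I_i)$ and $\Sigma_i$ are independent. Together they carry the same information as $\Sigma_{i+1}$.

We reveal the remaining randomness one block at a time. In each block we reveal $\Sigma_k$, and then $a_1,g_1,a_2,g_2,\dots$. Call target $j$ *good* if

1. $\varrho_j^2\ge e^{-100\theta}$;
2. $a_j\le200(i+k)$;
3. the $k$-th largest eigenvalue of $\Sigma_i$ is at least $c(i+k)/k^2$.

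Goodness is decided before $g_j$ is revealed. Condition 2 fails with probability at most $0.01$, by Markov's inequality. The same bound holds for condition 3 by (F3). Indeed, by interlacing, the $k$-th smallest singular value of an $i\times(i+k)$ Gaussian matrix is at most the $2k$-th smallest singular value of a square Gaussian matrix obtained by adding $k$ rows.

The expected fraction of targets that are not good is thus at most $0.03$. Hence at least $T/2$ targets are good with probability at least $0.94$.

For a good target, the quadratic part of (10) in $g_j$ is $\varrho_j^2\Sigma_i/a_j$. It has $k$ eigenvalues that are at least $b:=c\,e^{-100\theta}/k^2$. Let $h=\lceil\frac18\log2n\rceil\le k$. Say that a target is *missed* if its estimate has absolute error at least $b\sqrt{kh}/2$. By Lemma A.2, given everything revealed before $g_j$, a good target is missed with probability at least

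$$\pi:=e^{-8h}\ge e^{-8}/(2n).$$

Let $\mathcal M$ be the event that some target is missed. Summing over the position of the first miss gives

$$\mathbb P(\mathcal M)\ge\pi\,\mathbb E\big[\#\{\text{good targets}\}\,\mathbf 1_{\mathcal M^c}\big]\ge\frac{\pi T}2\big(0.94-\mathbb P(\mathcal M)\big).$$

Since $\pi T\ge e^{-8}/32$, it follows that $\mathbb P(\mathcal M)>2\cdot10^{-6}$.

**Step 4: a miss is a failure.** Under regularity, a missed target has relative error at least

$$\frac{b\sqrt{kh}}2\cdot\frac k2\ge c\,e^{-100k/n}\sqrt{\frac{\log2n}k}.$$

There is an absolute constant $c_1$ such that this exceeds $\varepsilon$ whenever $ke^{200k/n}\le c_1N$.

Take $c_2=\min\{c_1,1/400\}$ and write $u=\log(1+N/n)$. Then $k\le c_2nu$, so

$$ke^{200k/n}\le c_2n\,ue^{u/2}\le c_2n(e^u-1)=c_2N\le c_1N.$$

Thus $\mathcal M$ occurs only if regularity fails or the algorithm fails on an admissible matrix. This gives $\mathbb P(\mathcal M)\le2\cdot10^{-6}$, a contradiction. ∎

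### A.6 Proof of Theorem 4.7

For the upper bound, apply the polynomial part of (4) to each $b_j$, with $L=\lceil\log_4(1/\varepsilon)\rceil$.

For the lower bound, we may again assume that $d$ is large. Put $k=\lfloor\min\{r\log(1/\varepsilon),d/8\}\rfloor$ and $\nu=\min\{r,k\}$. Use one block $\tau W$ as in (9), padded with the identity, and take $b_j=e_j$. Here $k$ is as large a constant as we wish. By Lemma A.1, with probability at least $0.99$, $A$ is admissible and

$$\|W^{-1}e_j\|_W^2=(W^{-1})_{jj}\le2/k\qquad\text{for all }j\le\nu.$$

Suppose that an algorithm uses at most $D/8$ products. Append its first $\nu$ outputs, restricted to the block, as further queries. The total number is $m\le D/4$, and these outputs lie in the range of $V$.

The best approximation to $W^{-1}e_j$ from that range, in the $W$-norm, is $K_me_j$. By (6), its squared error is $(Re_j)^TW_m^{-1}Re_j$.

By Lemma 4.3 and Markov's inequality, $\det R^TR\ge e^{-(k+\nu+9)}$ with probability at least $0.99$. On this event, Hadamard's inequality gives an index $j$, determined by the responses, with

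$$\|Re_j\|^2\ge e^{-k/\nu-10}\ge e^{-11}\varepsilon .$$

By (F6) and Markov's inequality, the squared error for this index is at least $\|Re_j\|^2/(200k)$ with conditional probability at least $0.99$.

With probability at least $0.97$, therefore, $A$ is admissible and some squared relative error is at least $e^{-11}\varepsilon/400>\varepsilon^2$. So more than $D/8\ge c\min\{d,r\sqrt\kappa\log(1/\varepsilon)\}$ products are needed. ∎

### A.7 Proof of Theorem 4.8

**Upper bound.** We correct an approximate sampler by an acceptance test, a device used in [8]. Assume $\kappa\le d^2$, since otherwise we read $A$.

The function $\lambda^{-1/2}$ is analytic and bounded by an absolute constant in a Bernstein ellipse around $[1,\kappa]$ with parameter $1+c/\sqrt\kappa$. Its Chebyshev truncation of degree $j$ thus has uniform error at most $C\sqrt\kappa e^{-cj/\sqrt\kappa}$. After rescaling, we obtain a polynomial $s$ of degree $O(\sqrt\kappa\log2d)$ with

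$$1\le\lambda s(\lambda)^2\le1+1/(8d)\qquad\text{on }[1,\kappa].$$

In one trial, draw $z\sim\mathcal N(0,I)$ and set $x=s(A)z$. Accept $x$ with probability $\exp(-\frac12(x^TAx-z^Tz))\le1$. An accepted $x$ has density proportional to $e^{-x^TAx/2}$, so it is an exact sample. The acceptance probability is $\det(As(A)^2)^{-1/2}\ge1-1/(16d)$.

Run $t=2r+\lceil2\log(1/\varepsilon)/\log4d\rceil$ trials, and return the first $r$ accepted vectors. Fewer than $r$ are accepted with probability at most $2^t(16d)^{-t/2}\le\varepsilon$. The cost is $O(t\sqrt\kappa\log2d)$, as claimed.

**Lower bound, Step 1.** We first show that every sampler needs

$$m\ge c\min\{d,r\sqrt\kappa\}\tag{11}$$

products. For bounded $r$, this follows from (3). For large $r$, take $n=\min\{r,d\}$ and $\varepsilon'=\sqrt{C\log(2n)/r}\le\varepsilon_0$. By (F5), the empirical second moments of $r$ exact samples estimate $n$ marginal variances to relative error $\varepsilon'$ with probability at least $0.9$. For the sampler's output, the probability is at least $0.9-1/16$. Theorem 4.5 applies with $\Phi\ge cn$ and gives (11).

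If $d\ge\sqrt\kappa$, then (3) gives $m\ge c\min\{d,\sqrt\kappa\log(1/\varepsilon)\}$. If $d<\sqrt\kappa$, then (11) already gives $m\ge cd$. It remains to prove $m\ge cr\sqrt\kappa\log(d/(r^2\kappa))$ when $d\ge r^2\kappa$.

**Step 2.** Let $M=m+r$. We claim that

$$1\le\big(150M/\sqrt d\big)^r\,e^{9M/\sqrt\kappa}.\tag{12}$$

We may assume $150M\le\sqrt d$. Call the $3M+1$ extremal points of $T_{3M}$, mapped to $[1,\kappa]$, the *nodes*. Let $\Lambda$ be diagonal, with each node $\lambda$ repeated $d_\lambda\ge d/(8M)$ times. Let $A=U^T\Lambda U$, with $U$ Haar orthogonal.

Treat the $r$ outputs as the last of $M$ queries $v_1,\dots,v_M$, and put $w_t=Uv_t$. We generate $U$ as it is needed. Before step $t$, the map $U^T$ has been specified on $\mathcal E_t=\operatorname{span}\{w_j,\Lambda w_j:j<t\}$.

At step $t$, draw a fresh standard Gaussian vector $g_t$. If $v_t$ has a nonzero component orthogonal to $U^T\mathcal E_t$, let $U$ send its direction to the normalized projection of $g_t$ on $\mathcal E_t^\perp$. Then specify $U^T\Lambda w_t$ in the same way, with separate randomness. At the end, complete $U$ uniformly. By orthogonal invariance, this gives the correct joint law of $U$ and the queries.

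The matrix $G=(g_1,\dots,g_M)$ is Gaussian. By induction, $w_t$ lies in the span of $g_1,\dots,g_t,\Lambda w_1,\dots,\Lambda w_{t-1}$. Thus $H=(w_1,\dots,w_M)$ satisfies

$$H=GE+\Lambda HF$$

for random $M\times M$ matrices $E$ and $F$, with $F$ strictly upper triangular.

Let $X$ be the $d\times r$ output, and let $S$ select the last $r$ columns. Use a subscript $\lambda$ for the rows belonging to a node. Then

$$(UX)_\lambda=G_\lambda P(\lambda),\qquad P(\lambda):=E(I-\lambda F)^{-1}S .$$

Put $\eta=15M/\sqrt d\le1/10$. By (F1) with $t=4\sqrt M$, with probability at least $0.99$ all singular values of all matrices $G_\lambda/\sqrt{d_\lambda}$ lie in $[1-\eta,1+\eta]$.

For exact samples and any fixed $U$, each matrix $\sqrt\lambda\,(UX)_\lambda$ is Gaussian. Hence, for the sampler's output, the same singular value bounds hold for all $\sqrt{\lambda/d_\lambda}\,(UX)_\lambda$ with probability at least $0.99-1/16$.

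Fix an outcome on which both events hold. At each node, the singular values of $\sqrt\lambda P(\lambda)$ lie between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$. Consequently,

$$\varphi(\lambda):=\det\big(I-\lambda P(\lambda)^TP(\lambda)\big)$$

satisfies $|\varphi|\le(5\eta)^r$ at every node, while $\varphi(0)=1$.

Since $\det(I-\lambda F)=1$, taking a Schur complement shows that

$$\varphi(\lambda)=\det\begin{pmatrix}I-\lambda F&0&-S\\-E^TE&I-\lambda F^T&0\\0&-\lambda S^T&I\end{pmatrix}.$$

The entries are affine in $\lambda$, so $\varphi$ is a polynomial of degree at most $2M+r\le3M$.

Interpolate $\varphi$ at the nodes. The values of the Lagrange basis polynomials at $0$ alternate in sign, as do the values of $T_{3M}$ at its extrema. Therefore

$$1=\varphi(0)\le(5\eta)^r\,T_{3M}\Big(\frac{\kappa+1}{\kappa-1}\Big)\le(5\eta)^r\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{3M}\le(5\eta)^re^{9M/\sqrt\kappa},$$

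which proves (12).

**Step 3.** With $y=M/(r\sqrt\kappa)$, inequality (12) gives $e^{10y}\ge ye^{9y}\ge\sqrt d/(150\,r\sqrt\kappa)$. Hence

$$m\ge\frac{r\sqrt\kappa}{20}\log\frac d{r^2\kappa}-Cr\sqrt\kappa .$$

When $d\ge r^2\kappa$, (11) gives $r\sqrt\kappa\le Cm$, so the last term can be absorbed into the left side. ∎
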